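# Beyond short menus: the menu size of near-optimal selling with independent values

Claude

*Autonomous unpublished manuscript*

## Abstract

How many options must a seller list to come within $\epsilon$ of the optimal revenue from an additive buyer with independent values for $k$ goods? For two goods, the known bounds are $\Omega(\epsilon^{-1/4})$ and $O(\epsilon^{-4})$. We show that the answer is $\Theta(\epsilon^{-k})$ for every fixed $k\ge2$. This holds for additive error with bounded values and for multiplicative error with unbounded values, and the lower bound already holds for i.i.d. goods. The lower bound is a robustness argument. One of its estimates resembles the approximation-parameter bound of Besbes, Ma and Mouchtaki. We construct a small shift of the value distribution from which short menus gain little, while a long menu gains substantially more. The matching upper bounds combine a covering argument with price deflation.

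## 1 Introduction

A seller of one good can do no better than post a price (Myerson 1981). With two goods, an optimal mechanism may need infinitely many lotteries, even for i.i.d. values (Daskalakis et al. 2017). Hart and Nisan (2013) proposed to measure the complexity of a mechanism by the number of options it lists, and asked how many are needed to be nearly optimal. For a fixed number of goods, the answer is polynomial in $1/\epsilon$ (Babaioff et al. 2017, Gonczarowski 2018). To our knowledge, the degree of this polynomial has remained open for every $k\ge2$. We determine it.

### 1.1 Framework description

**Framework (Section 2).** A seller offers a menu of priced lotteries to a single additive buyer whose values are drawn independently from known distributions.

**Performance measure.** We study the smallest menu size that guarantees near-optimal revenue for every such distribution. We consider both the additive formulation of Hart and Nisan (2013) and the multiplicative formulation of Babaioff et al. (2017).

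### 1.2 Contributions

#### 1.2.1 A tight characterization (Section 2)

Theorem 1 gives the order of the menu size in both formulations. Table 1 compares it with the best bounds known to us.

| Setting | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Two goods, additive error | $\Omega(\epsilon^{-1/4})$ | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-2})$ |
| $k$ goods, additive error | $\Omega(\epsilon^{-1/4})$ | $\epsilon^{-O(k)}$ | $\Theta(\epsilon^{-k})$ |
| $k$ goods, multiplicative error | $\Omega(\epsilon^{-1/4})$ | $\epsilon^{-O(k)}$ | $\Theta(\epsilon^{-k})$ |

**Table 1: Worst-case menu size for fixed $k\ge2$.** The earlier lower bound is due to Gonczarowski (2018). The earlier upper bounds are due to Hart and Nisan (2013) and Babaioff et al. (2017).

#### 1.2.2 A lower bound from robustness (Sections 3 and 4)

Besbes, Ma and Mouchtaki (2022, Theorem 2) bound the effect of a distribution shift on a whole class of decisions. They approximate each objective by a combination of generators that barely detect the shift. The effect is then at most the total weight of the combination, called the *approximation parameter*, times the effect on one generator, plus a residual.

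A bound of similar form appears in our proof that a class of decisions is suboptimal: if short menus cannot profit from a shift and some long menu can, then short menus lose revenue. Our shift adds a ripple of wavelength $\Theta(\epsilon)$ to each marginal. In the product distribution, the ripples reinforce each other along curved surfaces. Our generators are large flat pieces of the boundaries between the buyer's choices, which cannot follow these surfaces.

#### 1.2.3 Design of near-optimal menus (Section 5)

We show that $O(\epsilon^{-k})$ options suffice. For unbounded values, we first move the distribution a small Wasserstein distance, to one whose large values lie on the coordinate axes. We then deflate prices to absorb the error.

### 1.3 Further related work

**Connection to menu-size bounds.** The closest work is Gonczarowski (2018). It uses optimal-transport duality to derive the $\Omega(\epsilon^{-1/4})$ bound from a fixed two-good example, and proves an $O(\epsilon^{-2})$ upper bound under a hazard condition. Earlier general upper bounds round the options to a grid (Hart and Nisan 2013, Dughmi et al. 2014). Our treatment of very expensive options as a single-good problem follows Babaioff et al. (2017).

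**Connection to robustness.** Besbes et al. (2022) show that deflating a price limits the loss from a Wasserstein shift to the order of its square root. For menus, the discounting device is older. It appears in Balcan et al. (2008), where it is credited to Nisan, and in Rubinstein and Weinberg (2015) and Madarász and Prat (2017). Gonczarowski and Weinberg (2018) and Brustle et al. (2020) use it to learn mechanisms.

**Connection to convex analysis.** Writing revenue as a linear functional of the buyer's utility is standard (McAfee and McMillan 1988, Manelli and Vincent 2007). Our covering lemma uses the parametrization of Minty (1962), in the manner of Dudley (1974). Our residual bound uses the argument behind Alexandrov's maximum principle (see Gutiérrez 2001).

### 1.4 Preliminaries

**Notation.** The integer $k\ge2$ is fixed. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $k$. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the coordinate vectors, $\mathrm i$ for the imaginary unit and $|E|$ for the volume of a set $E\subset\mathbb R^k$.

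We use three standard facts.

* **(F1)** The distributional Hessian of a convex function $u$ is a positive semidefinite matrix of measures. Hence $|u_{vw}|(E)\le\sqrt{u_{vv}(E)u_{ww}(E)}$ for directions $v,w$. If $0\le\partial_lu\le1$ on an open subcube of $[0,1]^k$, then $u_{ll}$ has mass at most $1$ there.
* **(F2)** Suppose a $d$-dimensional convex body contains a segment of length $s$. Its volume is then at least $s/d$ times the $(d-1)$-volume of its projection along that segment. This follows from the concavity of chord length.
* **(F3)** If $\Theta$ is real and smooth with $\Theta''\ge a>0$ on an interval, then $|\int ge^{\mathrm i\Theta}|\le Ca^{-1/2}(\sup|g|+\int|g'|)$ on that interval. This is van der Corput's lemma (Stein 1993, Chapter VIII).

The appendix contains the proofs.

## 2 Problem formulation

A *menu* is a closed set $\mathcal M\subset[0,1]^k\times\mathbb R_+$ containing $(0,0)$. Its *size* is its cardinality. The option $(q,p)$ allocates good $j$ with probability $q_j$ and costs $p$. A buyer of type $x\in\mathbb R_+^k$ obtains utility
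$$u(x)=\max_{(q,p)\in\mathcal M}\{q\cdot x-p\}.$$
We denote the chosen option by $(q(x),p(x))$, with ties resolved toward the highest price. This convention only strengthens our lower bound.

For a distribution $F$, let $\mathrm{Rev}(F)$ be the supremum of $\mathbb E_{X\sim F}[p(X)]$ over all menus. By the taxation principle, this is the optimal revenue over incentive-compatible, individually rational mechanisms. Let $\mathrm{Rev}_M(F)$ be the supremum over menus of size at most $M$.

**Definition 1 (Menu-size complexity).**

* $N_k^{\rm add}(\epsilon)$ is the least $M$ such that $\mathrm{Rev}_M(F)\ge\mathrm{Rev}(F)-\epsilon$ for every product distribution $F$ on $[0,1]^k$.
* $N_k^{\rm mult}(\epsilon)$ is the least $M$ such that $\mathrm{Rev}_M(F)\ge(1-\epsilon)\mathrm{Rev}(F)$ for every product distribution $F$ on $\mathbb R_+^k$ with finite optimal revenue.

**Theorem 1 (Tight menu size).** *For every $k\ge2$ there are $c,C>0$ such that, for all $\epsilon\in(0,1/2]$,*
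$$c\,\epsilon^{-k}\le N_k^{\rm add}(\epsilon)\le C\epsilon^{-k},\qquad c\,\epsilon^{-k}\le N_k^{\rm mult}(\epsilon)\le C\epsilon^{-k}.$$
*Both lower bounds hold for i.i.d. values in $[1/2,1]$. The additive upper bound also holds for arbitrarily correlated values.*

Theorem 1 combines Theorems 2 and 3 below. For additive error, it shows that i.i.d. goods are as demanding as correlated ones, up to a factor depending on $k$. It also shows that naming the buyer's choice takes $k\log_2(1/\epsilon)+O(1)$ bits in the worst case. This identifies the leading constant in the $\Theta(\log(1/\epsilon))$ communication bound of Gonczarowski (2018).

## 3 Reduction to a sensitivity question

The construction has parameters $\kappa\ge1$, $B\ge1$, $\gamma\in(0,1]$ and $h>0$. The first three will be fixed as functions of $k$, and $h$ will be proportional to $\epsilon$. We set
$$\tau=\kappa h,\qquad r=Bh/\gamma,\qquad \ell=1/(4k^2).$$
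We always take $h$ small enough that $\tau\le2^{-k}/k$, $h\le\gamma$ and $r<\ell$.

### 3.1 A baseline with many nearly optimal menus

Let $\beta=(1+\tau)/k$. The baseline marginal $\mu$ is the truncated Pareto law on $[1/2,1]$ with
$$\mu((t,1])=(2t)^{-\beta},\qquad 1/2\le t<1.$$
It has an atom of mass $m=2^{-\beta}\ge1/2$ at $1$. Its density $f$ on $(1/2,1)$ satisfies $1/(2k)\le f\le2$ and $|f'|\le8$.

Let $K=[1/2,1]^k$. Let $\mathcal U$ be the set of nonnegative convex functions on $K$ that are nondecreasing and $1$-Lipschitz in each coordinate. The utility function of every menu, restricted to $K$, lies in $\mathcal U$. For a marginal $\sigma$ consisting of a density on $(1/2,1)$ and an atom of mass $m$ at $1$, define
$$L_\sigma(u)=km+\mathbb E_{X\sim\sigma^{\otimes k}}\Big[\sum_{l:X_l<1}X_l\,\partial_lu(X)-u(X)\Big].$$

**Lemma 1.** *Under $\sigma^{\otimes k}$, a menu with utility $u$ earns at most $L_\sigma(u)$. Conversely, if $u\in\mathcal U$ is $C^1$ and $u(\mathbf 1/2)=0$, some menu earns at least $L_\sigma(u)$.*

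Selling the bundle at price $k-1/2$ gives utility $b(x)=(\sum_jx_j-k+1/2)_+$. We measure the distance of $u$ from $b$ by
$$\eta(u)=\max_K|\alpha(u)+b-u|,\qquad\text{where }\alpha(u)=\max_l u(\mathbf 1-e_l/2).$$

**Proposition 1 (Baseline revenue).** *Let $R=L_\mu(b)$. Every $u\in\mathcal U$ satisfies $\eta(u)\le k/2$ and*
$$L_\mu(u)\le R-c\,\tau\,\eta(u)^{k+1}.$$
*If $\alpha(u)=0$, then also $L_\mu(u)\ge R-\tau\eta(u)$.*

Bundling is thus optimal under the baseline, but every $u$ with $\alpha(u)=0$ is within $O(\tau)$ of it. A shift of size $h$ can therefore change which menus are best.

### 3.2 The shift

Let $t_0=1-1/(2k)$ and $J=[t_0-\ell,t_0+\ell]$. The cube $J^k$ is centered on the kink of $b$, and $J\subset[1/2+\ell,1-\ell]$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[1/4,3/4]$ and equal to $1$ on $[1/3,2/3]$. Define
$$A(t)=c_*\sum_{n:\,[nr,(n+1)r]\subset J}\chi(t/r-n)\,e^{\mathrm iB(t/r-n)^2},$$
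and
$$z(t)=A(t)e^{\mathrm it/h},\qquad\Psi=-h^2z,\qquad\psi=\Psi''.$$
Since $h|A'|\le Cc_*\gamma$ and $h^2|A''|\le Cc_*\gamma^2$, we can fix $c_*=c_*(k)\in(0,1]$ so that $|\psi|\le1/(8k)$. Moreover,
$$\Psi=O(h^2),\qquad\Psi'=-\mathrm ihz+O(\gamma h),\qquad\psi=z+O(\gamma).\tag{1}$$

The shifted marginal is
$$\nu=\mu+(\psi+\bar\psi)\,dt.$$
It is a probability measure, because $\int\psi=0$ and $2|\psi|\le f$. Its Kolmogorov distance from $\mu$ is $O(h)$.

**Definition 2 (Sensitivity).** Let $Z(x)=\prod_jz(x_j)$ and $W=\mathrm{Re}(\mathrm iZ)$. For $u\in\mathcal U$, set
$$\mathcal S(u)=\sum_{l=1}^k\int x_lW\,du_{ll}.$$

**Proposition 2 (Effect of the shift).** *For every $u\in\mathcal U$,*
$$|L_\nu(u)-L_\mu(u)-2h\,\mathcal S(u)|\le Ch\big(\eta(u)^{1/4}+\gamma\big).$$

For large $\kappa$, Propositions 1 and 2 force every competitive menu to be close to bundling. Such a menu can profit from the shift essentially only through $\mathcal S$. It remains to compare the sensitivities of short and long menus.

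## 4 Analysis of short menus

### 4.1 Bound on the sensitivity through an approximation parameter

Let $u$ be the utility function of a finite menu. Let $Q$ range over the cubes of the grid $r\mathbb Z^k$ that lie in $J^k$, and let $Q^*$ be the concentric cube of side $3r$. Denote by $\bar u_Q$ the largest convex function on $Q^*$ that agrees with $u$ on $\partial Q^*$. This function is piecewise affine and has no vertex inside $Q^*$. Its curvature on $Q$ is therefore carried by large flat facets, which serve as our generators.

**Definition 3 (Approximation parameter and residual).** Set
$$\lambda(u)=\sum_Q\sum_l(\bar u_Q)_{ll}(\operatorname{int}Q^*),\qquad\Delta(u)=\sum_Q\int_Q(\bar u_Q-u).$$

**Proposition 3.** *For every finite menu,*
$$|\mathcal S(u)|\le C\big(\lambda(u)B^{-1/2}+h^{-2}\Delta(u)\big).$$

Proposition 3 has the same form as the bound of Besbes et al. (2022). The approximation here is local, and its error is measured in $L^1$. These two differences allow us to control the residual by the size of the menu.

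**Proposition 4.** *For every menu of size at most $M$,*
$$\lambda(u)\le C,\qquad\Delta(u)\le Cr^2\big(rM^{1/k}\big)^{1-1/k}.$$

The exponent $k$ in Theorem 1 comes from this estimate. When $M\ll r^{-k}$, most types lie on a long segment of types that choose the same option. For these types the approximation is exact.

### 4.2 A sensitive mechanism and the lower bound

**Proposition 5.** *There are $c_0,\omega_0>0$, depending only on $k$, with the following property. Fix $\omega\in(0,\omega_0]$, $\gamma\le c\,\omega^2$ and $B\ge1$. For all sufficiently small $h$, there is a $C^1$ function $u^*\in\mathcal U$ with*
$$\alpha(u^*)=0,\qquad\eta(u^*)\le C\omega,\qquad\mathcal S(u^*)\ge c_0.$$

To construct $u^*$, we spread the kink of $b$ over a layer of width about $\omega$ and make it strictly convex there. We then add a small multiple of $W$. The constant $c_0$ does not depend on $\omega$ or $B$, so this gain survives the choices that suppress the gains of short menus.

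**Theorem 2 (Lower bound).** *For every sufficiently small $\epsilon$, there is a distribution $\nu$ on $[1/2,1]$ such that*
$$\mathrm{Rev}_M(\nu^{\otimes k})<\mathrm{Rev}(\nu^{\otimes k})-\epsilon\qquad\text{whenever }M\le c\,\epsilon^{-k}.$$

Since $\mathrm{Rev}(\nu^{\otimes k})\le k$, these menus also lose more than a fraction $\epsilon/k$ of the optimal revenue. This gives both lower bounds in Theorem 1.

## 5 Near-optimal menus: design and analysis

Call an option *$\delta$-optimal* for a type if its utility is within $\delta$ of the best in the menu. To *deflate* a menu is to multiply all its prices by $1-\epsilon$. The next lemma is the discounting device discussed in Section 1.3.

**Lemma 2 (Deflation).** *If an option of price $p$ is $\delta$-optimal for $x$, then $x$ pays at least $(1-\epsilon)p-\delta/\epsilon$ in the deflated menu.*

It therefore suffices to preserve prices to within $\epsilon$ and utilities to within $\epsilon^2$, on average.

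**Lemma 3 (Covering).** *Fix a menu, a set of types $Y\subset\prod_j[0,H_j]$ with $H_j\ge0$, and $\delta,\epsilon>0$. One can select at most*
$$\prod_j\big(1+\sqrt{kH_j/\delta}\big)$$
*of the options chosen by types in $Y$, so that every $x\in Y$ has a selected option with utility at least $u(x)-\delta$ and price at least $p(x)-\epsilon$.*

**Theorem 3 (Upper bounds).** *For every $\epsilon\in(0,1/2]$ there is $M\le C\epsilon^{-k}$ such that:*

1. *$\mathrm{Rev}_M(F)\ge\mathrm{Rev}(F)-\epsilon$ for every distribution $F$ on $[0,1]^k$;*
2. *$\mathrm{Rev}_M(F)\ge(1-\epsilon)\mathrm{Rev}(F)$ for every product distribution $F$ on $\mathbb R_+^k$ with finite optimal revenue.*

For the second part, we apply Lemma 3 on dyadic boxes and allow a larger error on less likely boxes. Independence makes both the total error and the leading term of the total size summable, so no logarithmic factor appears.

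## 6 Open questions and concluding remarks

We have determined the worst-case dependence of the menu size on $\epsilon$ for every fixed number of goods. The argument suggests that uniform robustness bounds can yield lower bounds for other classes of simple decisions.

Three questions remain. First, our hard distribution depends on $\epsilon$, as Definition 1 permits. We do not know whether a single product distribution requires $\epsilon^{-k+o(1)}$ options for all small $\epsilon$. Second, its density oscillates rapidly, and the exponent may be smaller for regular or uniformly smooth marginals. Third, we have not optimized the dependence of the constants on $k$, so our results do not settle the regime in which $\epsilon$ is fixed and $k$ grows.

# Appendix

## A Proofs for Section 3

**Proof of Lemma 1.** The vector $q(x)$ is a subgradient of $u$ at $x$. Hence $q_l(X)=\partial_lu(X)$ almost surely on $\{X_l<1\}$. On $\{X_l=1\}$ we have $q_l(X)\le1$. The first claim follows from $p(x)=q(x)\cdot x-u(x)$.

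For the converse, let $\tilde q(x)$ be $\nabla u(x)$ with coordinate $l$ raised to $1$ whenever $x_l=1$. This is still a subgradient of $u$ on $K$. Give it the price $\tilde q(x)\cdot x-u(x)$, which is nonnegative by the subgradient inequality at $\mathbf 1/2$. The closure of these options, together with $(0,0)$, is a menu with utility $u$ on $K$. Each type pays at least the price constructed for it, and these prices have mean $L_\sigma(u)$. ∎

**Proof of Proposition 1.** Write $\alpha=\alpha(u)$ and $\eta=\eta(u)$.

*Step 1: A revenue identity.* Since $tf(t)=\beta\mu((t,1])$, every Lipschitz $g$ satisfies
$$\int_{1/2}^1tg'(t)f(t)\,dt=\beta\Big(\int g\,d\mu-g(1/2)\Big).\tag{A-1}$$
Let $X\sim\mu^{\otimes k}$, and let $X^{(l)}$ be $X$ with coordinate $l$ replaced by $1/2$. Applying (A-1) in each coordinate, and using $k\beta-1=\tau$, gives
$$L_\mu(u)=km+\tau\,\mathbb Eu(X)-\beta\sum_l\mathbb Eu(X^{(l)}).\tag{A-2}$$
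In particular, $R=km+\tau\,\mathbb Eb(X)$.

*Step 2: We show that $u\le\alpha+b$.* Write $x=\mathbf 1-\theta/2$ with $\theta\in[0,1]^k$. Choose a probability vector $\theta'$, with $\theta'\le\theta$ if $\sum_j\theta_j\ge1$ and $\theta'\ge\theta$ otherwise. By convexity, $u(\mathbf 1-\theta'/2)\le\alpha$. In the first case, monotonicity gives $u(x)\le\alpha$. In the second, the Lipschitz bound gives $u(x)\le\alpha+(1-\sum_j\theta_j)/2=\alpha+b(x)$.

*Step 3: Conclusion.* The function $\alpha+b-u$ is nonnegative and $1$-Lipschitz for the $\ell_1$ norm. It vanishes at one of the points $\mathbf 1-e_l/2$, so $\eta\le k/2$. It is at least $\eta/2$ on a subcube of $K$ of side $\eta/(2k)$, so its mean is at least $c\eta^{k+1}$. Also,
$$\beta\sum_l\mathbb Eu(X^{(l)})\ge\beta m^{k-1}\alpha\ge\tau\alpha.$$
Substituting these bounds in (A-2) proves the upper bound. If $\alpha=0$, then $u(X^{(l)})=0$ by monotonicity, and (A-2) gives the lower bound. ∎

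**Proof of Proposition 2.** Write $\eta=\eta(u)$. Expand each factor of $\nu^{\otimes k}$ into its four parts: $\psi$, $\bar\psi$, $f$ and the atom. Then $L_\nu(u)-L_\mu(u)$ is a sum of at most $(k+1)4^k$ terms of the forms
$$-\int u\,d\rho\qquad\text{and}\qquad\int x_l\,\partial_lu\,d\rho.$$
Here $\rho=\rho_1\otimes\dots\otimes\rho_k$ has at least one factor equal to $\psi$ or $\bar\psi$. In the second form, $\rho_l$ is not the atom. Every factor has total variation at most $1$.

*Step 1: Terms of order $h^2$.* Every one-dimensional section $g$ of $u$ satisfies $\int g\psi=\int\Psi\,dg'=O(h^2)$. So the terms $\int u\,d\rho$ are $O(h^2)$. By (A-1), the same holds for terms of the second form with $\rho_l=f$.

Up to conjugation, the remaining terms have $\rho_l=\psi$. Let $\Lambda(t)=t\Psi'(t)-\Psi(t)$. This function has compact support in the interior of $J$. By (1) and $h\le\gamma$,
$$\Lambda'(t)=t\psi(t),\qquad\Lambda(t)=-\mathrm iht\,z(t)+O(\gamma h).\tag{A-3}$$
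On each line parallel to $e_l$, integration by parts gives $\int tg'(t)\psi(t)\,dt=-\int\Lambda\,dg'$.

*Step 2: Some other factor $\rho_j$ is $\bar\psi$ or $f$.* Freeze all coordinates except $s=x_l$ and $t=x_j$, and call the resulting convex function $v(s,t)$. We bound
$$I=\int\Lambda(s)\rho_j(t)\,dv_{ss}$$
uniformly in the frozen coordinates.

The function $v$ is within $\eta$ of a function of $s+t$. Let $w=(1,-1)$, $d\in(0,\ell]$ and $E=[1/2+d,1-d]^2$. Test $v_{ww}$ against a nonnegative cutoff that is supported in the open square, equals $1$ on $E$ and has second derivatives $O(d^{-2})$. This gives $v_{ww}(E)\le C\eta/d^2$. By (F1),
$$|v_{ss}-v_{st}|(E)\le C\sqrt\eta/d,\qquad|v_{st}|(E)\le1.\tag{A-4}$$

Suppose first that $\rho_j=\bar\psi$. Then
$$I\overset{(a)}=\int\Lambda'(s)\bar\Psi'(t)\,dv_{st}\overset{(b)}=-\int\Lambda(s)\bar\psi(t)\,dv_{st}+O(\gamma h)\overset{(c)}=-I+O\big(\gamma h+h\sqrt\eta/d\big).$$
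In (a), both sides equal $\iint\Lambda''(s)\bar\Psi''(t)v(s,t)\,ds\,dt$. For (b), equations (1) and (A-3) give $\Lambda'(s)\bar\Psi'(t)+\Lambda(s)\bar\psi(t)=O(\gamma h)$. Step (c) uses (A-4).

Suppose next that $\rho_j=f$. Take a smooth $\zeta:\mathbb R\to[0,1]$, supported in $[1/2+d,1-d]$ and equal to $1$ on $[1/2+2d,1-2d]$, with $\int|\zeta'|\le2$. For each fixed $t$, the variation of $\partial_sv$ is at most $1$. Replacing $f$ by $f\zeta$ therefore changes $I$ by $O(hd)$. By (A-4), replacing $v_{ss}$ by $v_{st}$ then changes it by $O(h\sqrt\eta/d)$. What remains is
$$\int(f\zeta)'(t)\Big[\int\Psi''(s)\,s\,v(s,t)\,ds\Big]dt=O(h^2),$$
because the derivative of $s\mapsto sv(s,t)$ has variation $O(1)$.

In both cases, take $d=\min(\ell,\eta^{1/4})$, or let $d\to0$ if $\eta=0$. We obtain $|I|\le Ch(\eta^{1/4}+\gamma)$.

*Step 3: Every other factor is $\psi$ or the atom, and at least one is the atom.* Freeze the coordinates other than $x_l$. For $x_l\ge t_0-2\ell$,
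$$\sum_jx_j\ge(k-1)t_0+1-k\ell>k-1/2.$$
So $b$ has slope $1$ on this range, and the section $g$ of $u$ satisfies $g(t_0-\ell)-g(t_0-2\ell)\ge\ell-2\eta$. By convexity, $1-2\eta/\ell\le g'\le1$ in the interior of $J$. Hence $\int\Lambda\,dg'=O(h\eta)$.

*Step 4: Every factor is $\psi$.* By (1), (A-3) and (F1), the term equals
$$-\int\Lambda(x_l)\prod_{j\ne l}\psi(x_j)\,du_{ll}=\mathrm ih\int x_lZ\,du_{ll}+O(\gamma h).$$
Adding the conjugate and summing over $l$ gives $2h\mathcal S(u)+O(\gamma h)$. ∎

## B Proofs for Section 4

We first record the structure of $\bar u_Q$. The regions on which $u$ is affine cut $\partial Q^*$ into finitely many polytopes. The graph of $\bar u_Q$ is the lower convex hull of the points $(v,u(v))$, where $v$ ranges over the vertices of these polytopes. Thus $\bar u_Q\ge u$, with equality on $\partial Q^*$. Moreover, $\bar u_Q$ is affine on the cells of a polyhedral subdivision of $Q^*$ whose vertices all lie on $\partial Q^*$.

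**Proof of Proposition 3.** Write $Z=\sum_QZ_Q$, where $Z_Q$ is smooth and supported inside $Q$. Each $Z_Q$ is a product of rescaled copies of $\chi$, times $c_*^ke^{\mathrm i\Theta}$, where $\nabla^2\Theta=(2B/r^2)\,\mathrm{Id}$.

*Step 1: One generator.* Let $\Phi$ be a $(k-1)$-dimensional face of the subdivision that meets $Q$. Its vertices lie on $\partial Q^*$, so it contains a segment of length at least $r$. Slice $\Phi$ into chords parallel to that segment.

On each chord, the amplitude of $x_lZ_Q$ has supremum and variation $O(1)$. By (F3), the integral along the chord is $O(rB^{-1/2})$. By (F2), the projection of $\Phi$ along the chords has volume at most $(k-1)\operatorname{area}(\Phi)/r$. Hence
$$\Big|\int_\Phi x_lZ_Q\Big|\le CB^{-1/2}\operatorname{area}(\Phi).$$

*Step 2: Combinations and residual.* Inside $Q^*$, the measure $(\bar u_Q)_{ll}$ is a nonnegative combination of the surface measures on the $(k-1)$-dimensional faces. Therefore
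$$\Big|\int x_lZ_Q\,d(\bar u_Q)_{ll}\Big|\le CB^{-1/2}(\bar u_Q)_{ll}(\operatorname{int}Q^*).$$
Since $|\partial_l^2(x_lZ_Q)|\le Ch^{-2}$, replacing $\bar u_Q$ by $u$ changes the integral by at most $Ch^{-2}\int_Q(\bar u_Q-u)$. Summing over $Q$ and $l$ proves the claim. ∎

**Proof of Proposition 4.** Let $D=3\sqrt k\,r$ be the diameter of $Q^*$. Each point lies in the interior of at most $3^k$ of the cubes $Q^*$.

*Step 1: The approximation parameter.* On a chord of $Q^*$ parallel to $e_l$, the function $\bar u_Q$ lies above $u$ and agrees with it at both ends. Its initial slope is therefore at least that of $u$, and its final slope is at most that of $u$. Integrating over chords gives $(\bar u_Q)_{ll}(\operatorname{int}Q^*)\le u_{ll}(\operatorname{int}Q^*)$. By (F1), $\lambda(u)\le k3^k$.

*Step 2: The support of the residual.* Let $E=\bigcup_Q\{x\in Q:\bar u_Q(x)>u(x)\}$. Up to a null set, $K$ is partitioned into at most $M$ convex bodies $P$ on which $u$ is affine. Fix $P$, and let $e$ be a unit vector along a diameter of $P$.

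Suppose that $x\in Q$ and both points $x\pm De$ lie in $P$. The segment between them meets $\partial Q^*$ on both sides of $x$, and $u$ is affine along it. Convexity of $\bar u_Q$ then gives $\bar u_Q(x)\le u(x)$.

So $E$ occupies length at most $2D$ on each chord of $P$ parallel to $e$. By (F2) and the inequality $|P|\le(\operatorname{diam}P)^k$,
$$|E\cap P|\le\frac{2Dk|P|}{\operatorname{diam}P}\le2Dk\,|P|^{1-1/k}.$$
Summing over $P$ and applying Hölder's inequality gives
$$|E|\le CrM^{1/k}.\tag{B-1}$$

*Step 3: The height of the residual.* Let $g_Q=\max_{Q^*}(\bar u_Q-u)$. If $g_Q>0$, it is attained at an interior point $x^*$. Let $a$ be an affine function supporting $\bar u_Q$ at $x^*$. For $|\xi|<g_Q/D$, the function
$$x\mapsto u(x)-a(x)-\xi\cdot(x-x^*)$$
equals $-g_Q$ at $x^*$ and exceeds $-g_Q$ on $\partial Q^*$. It therefore has an interior minimizer. Thus the subgradients of $u$ at interior points of $Q^*$ cover a ball of radius $g_Q/D$.

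All these subgradients lie in $[0,1]^k$. Almost every vector is a subgradient at no more than one point, since the convex conjugate of $u|_K$ is differentiable almost everywhere. The bounded overlap of the cubes then gives
$$\sum_Qg_Q^k\le Cr^k.\tag{B-2}$$

*Step 4: Conclusion.* By Hölder's inequality, (B-1), (B-2) and $|E\cap Q|\le r^k$,
$$\Delta(u)\le\sum_Qg_Q|E\cap Q|\le\Big(\sum_Qg_Q^k|E\cap Q|\Big)^{1/k}|E|^{1-1/k}\le Cr^2(rM^{1/k})^{1-1/k}.$$
∎

**Proof of Proposition 5.** Take $\omega_0\le1/2$ and $h\le\gamma\omega$.

*Step 1: Smoothing the bundle.* Let $G(y)$ equal $0$ for $y\le0$, $y^2/2$ on $[0,1]$, and $y-1/2$ for $y\ge1$. Define
$$y(x)=\frac{\sum_jx_j-k+1/2}{\omega}+|x-\mathbf 1|^2-k,\qquad U(x)=\omega G(y(x)).$$
The function $U$ is convex and $|U-b|\le C\omega$. It vanishes on the faces $\{x_l=1/2\}$, where $y<0$. Its gradient is $G'(y)n$, where $n=\mathbf 1+2\omega(x-\mathbf 1)$ has coordinates in $[1-\omega,1]$.

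In the layer $\{1/4\le y\le3/4\}$, the partial derivatives of $U$ lie in $[1/8,3/4]$, and
$$\xi^\top\nabla^2U\,\xi\ge\frac{(n\cdot\xi)^2}{\omega}+\frac\omega2|\xi|^2\ge\frac{(\mathbf 1\cdot\xi)^2}{8k\omega}+\frac\omega4|\xi|^2.\tag{B-3}$$
The last step uses $(\mathbf 1\cdot\xi)^2\le2(n\cdot\xi)^2+2k\omega^2|\xi|^2$.

*Step 2: Adding the ripple.* Set
$$V=-\frac{h^2}{8k\omega}\chi(y)W,\qquad u^*=U+V.$$
The function $V$ is supported in the layer. We have $|W|\le1$, and (1) gives $h\nabla W=O(1)$ and $h^2\nabla^2W=-W\mathbf 1\mathbf 1^\top+O(\gamma)$. Hence $\nabla V=O(h/\omega)$ and
$$\nabla^2V=\frac{\chi(y)W}{8k\omega}\mathbf 1\mathbf 1^\top+O(\gamma/\omega).\tag{B-4}$$

For $\gamma\le c\,\omega^2$, equations (B-3) and (B-4) show that $\nabla^2u^*\succeq0$ almost everywhere. As $\nabla u^*$ is Lipschitz, $u^*$ is convex. For small $h$, its partial derivatives lie in $[0,1]$. It vanishes on the faces $\{x_l=1/2\}$, so it is nonnegative. Thus $u^*\in\mathcal U$, $\alpha(u^*)=0$ and $\eta(u^*)\le C\omega$.

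*Step 3: The sensitivity.* For any $g\in L^1(K)$ that does not depend on $h$, and for $a\in\{1,2\}$,
$$\limsup_{h\to0}\Big|\int gZ^a\Big|\le C\gamma\|g\|_1.\tag{B-5}$$
For smooth $g$, integrate the factor $e^{\mathrm iax_1/h}$ by parts and use $h|A'|\le C\gamma$. The general case follows by density, since $|Z|\le1$.

Apply (B-5) to $x_lU_{ll}$ with $a=1$, and to $(\sum_lx_l)\chi(y)$ with $a=2$. Using (B-4) and $W^2=(|Z|^2-\mathrm{Re}\,Z^2)/2$, we obtain
$$\mathcal S(u^*)\ge\frac1{16k\omega}\int\Big(\sum_lx_l\Big)\chi(y)|Z|^2-\frac{C\gamma}\omega-o(1)\qquad(h\to0).$$

The set $\{x\in J^k:1/3\le y\le2/3\}$ has volume at least $c\omega$ if $\omega_0$ is small. To see this, fix $x_2,\dots,x_k$ within $\ell/(2k)$ of $t_0$. As $x_1$ traverses $J$, the function $y$ increases from below $0$ to above $1$, with slope at most $1/\omega$.

We have $|Z|=c_*^k$ on the central subcube of side $r/3$ of every $Q$. As $h\to0$, these subcubes cover a fraction of the above set tending to $3^{-k}$. The first term is therefore at least some $2c_0>0$ depending only on $k$. Decreasing the constant in $\gamma\le c\,\omega^2$ if necessary completes the proof. ∎

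**Proof of Theorem 2.** By Lemma 1 and Propositions 1–4,
$$\frac{\mathrm{Rev}_M(\nu^{\otimes k})-R}{h}\le\sup_{\eta\ge0}\{C\eta^{1/4}-c\kappa\eta^{k+1}\}+\frac C{\sqrt B}+C\gamma+C\Big(\frac B\gamma\Big)^2\Big(\frac B\gamma hM^{1/k}\Big)^{1-1/k}.\tag{B-6}$$
By Lemma 1 and Propositions 1, 2 and 5,
$$\frac{\mathrm{Rev}(\nu^{\otimes k})-R}{h}\ge2c_0-C(\kappa\omega+\omega^{1/4})-C\gamma.\tag{B-7}$$

We choose the parameters in the following order, each depending only on $k$.

1. Choose $\kappa$ and $B$ large enough that each of the first two terms in (B-6) is at most $c_0/8$.
2. Choose $\omega\le\omega_0$ so that $C(\kappa\omega+\omega^{1/4})\le c_0/4$.
3. Choose $\gamma\le c\,\omega^2$ so that $C\gamma\le c_0/8$.
4. Choose $c_1>0$ so that the last term in (B-6) is at most $c_0/8$ whenever $M\le c_1h^{-k}$.

For all small $h$ and $M\le c_1h^{-k}$, the right side of (B-6) is at most $c_0/2$. The right side of (B-7) is at least $13c_0/8$. The revenue gap thus exceeds $c_0h$, and we take $h=\epsilon/c_0$. ∎

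## C Proofs for Section 5

**Proof of Lemma 2.** Let $(q,p)$ be the $\delta$-optimal option. Suppose that $x$ chooses the deflated version of $(q',p')$. Then
$$q'\cdot x-(1-\epsilon)p'\ge q\cdot x-(1-\epsilon)p,\qquad q\cdot x-p\ge q'\cdot x-p'-\delta.$$
Adding these inequalities gives $p'\ge p-\delta/\epsilon$. ∎

**Proof of Lemma 3.** Set $w_j(x)=x_j/\sqrt{H_j}+\sqrt{H_j}\,q_j(x)\in[0,2\sqrt{H_j}]$, with $w_j=0$ if $H_j=0$. Group the types according to the cell containing $w(x)$ in a grid of side $2\sqrt{\delta/k}$. The number of groups is at most the stated product.

In each group, select a type $x'$ whose price is within $\epsilon$ of the supremum over the group. This supremum is finite because $p(x)\le\sum_jH_j$. For any $x$ in the group,
$$u(x)-\big(q(x')\cdot x-p(x')\big)\overset{(a)}\le(q(x)-q(x'))\cdot(x-x')\overset{(b)}\le\tfrac14|w(x)-w(x')|^2\le\delta.$$
Here (a) is the optimality of the choice of $x'$, and (b) applies $4st\le(s+t)^2$ in each coordinate. ∎

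**Proof of Theorem 3.** In both parts it suffices to obtain a loss of $C\epsilon$ with $C\epsilon^{-k}$ options, and then rescale $\epsilon$.

For part 1, take a menu earning at least $\mathrm{Rev}(F)-\epsilon$. Apply Lemma 3 to $[0,1]^k$ with $\delta=\epsilon^2$, add $(0,0)$, and deflate. The resulting menu has at most $1+(1+\sqrt k/\epsilon)^k$ options. By Lemma 2, every type pays at least $(1-\epsilon)(p(x)-\epsilon)-\epsilon\ge p(x)-(k+2)\epsilon$.

For part 2, the case of zero revenue is trivial, so rescale values to make $\mathrm{Rev}(F)=1$. Posting a price for one good shows that $\mathbb P(X_j\ge t)\le1/t$. Set $T=\epsilon^{-4}$ and $T'=kT/\epsilon$.

*Step 1: Moving large values to the axes.* Let $\hat X=X$ if $X\in[0,T]^k$. Otherwise, let $\hat X$ keep one largest coordinate of $X$ and set the others to zero. By independence, the second largest coordinate exceeds $t$ with probability at most $k^2/t^2$. Hence
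$$\mathbb E\|X-\hat X\|_1\le k\int_0^\infty\min\{k/T,\,k^2/t^2\}\,dt\le C\epsilon^2.\tag{C-1}$$

An option that is $\delta$-optimal for $x$ is $(\delta+\|x-x'\|_1)$-optimal for $x'$. Deflating a near-optimal menu for $X$ therefore gives a menu $\mathcal M$ that earns at least $1-C\epsilon$ from $\hat X$. From now on, $u,q,p$ refer to $\mathcal M$.

*Step 2: Covering the moderate types.* Call a type *moderate* if it lies in $[0,T]^k$, or equals $te_j$ with $T<t<T'$. Let $\theta=1-1/(4k)$.

Classify $x\in[0,T]^k$ by the vector $n$, where $n_j$ is the least nonnegative integer with $x_j\le2^{n_j}$. Write $|n|=\sum_jn_j$. By independence, class $n$ has probability at most $2^{k-|n|}$. Apply Lemma 3 to it with $\delta_n=\epsilon^22^{\theta|n|}$. Expanding the product in that lemma bounds the number of selected options by
$$C\Big(1+\epsilon^{-1}2^{(1-\theta)|n|/2}+\epsilon^{-k}2^{(1-2\theta)|n|/2}\Big).\tag{C-2}$$

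Similarly, classify the moderate types $te_j$ with $t>T$ by $j$ and by the integer $n$ with $2^{n-1}<t\le2^n$. Each class has probability at most $2^{1-n}$ under $\hat X$. Apply Lemma 3 with $\delta_n=\epsilon^22^{\theta n}$, $H_j=2^n$, and $H_l=0$ for $l\ne j$. The bound (C-2) holds again. In the selected options, set the allocations of goods other than $j$ to zero.

There are $O(\log^k(1/\epsilon))$ classes, and each has $2^{|n|}\le C\epsilon^{-4k}$. The first two terms of (C-2) therefore sum to $O(\epsilon^{-3/2}\log^k(1/\epsilon))$. The third sums to $O(\epsilon^{-k})$, since $\theta>1/2$. So we have selected $O(\epsilon^{-k})$ options.

Assign to each moderate type its option from Lemma 3. Since $\theta<1$, the expected utility lost by these assignments is at most
$$C\epsilon^2\sum_n2^{-(1-\theta)|n|}\le C\epsilon^2.\tag{C-3}$$

*Step 3: Two options for each tail.* Fix $j$. By our tie-breaking rule, $a(t)=q_j(te_j)$ is the right derivative of $t\mapsto u(te_j)$ for $t>0$. Thus $a(t)$ and $p(te_j)$ are nondecreasing and right-continuous, and $dp=t\,da$.

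Let $t_j$ be the least $t\ge T'$ with $p(te_j)\ge2kT$, or $\infty$ if there is none. The types $te_j$ with $T'\le t<t_j$ contribute at most $2kT/T'=2\epsilon$ to revenue. We make no assignment for them.

If $t_j<\infty$, put $a_j=a(t_j)$ and $p_j=p(t_je_j)$. For $t\ge t_j$, let $S_j(t)=\mathbb P(\hat X_j\ge t)\le1/t$. The types $te_j$ with $t\ge t_j$ contribute
$$p_jS_j(t_j)+\int_{(t_j,\infty)}tS_j(t)\,da(t)\le p_jS_j(t_j)+(1-a_j)\sup_{t\ge t_j}tS_j(t).$$
Choose $\pi_j\ge t_j$ attaining the supremum to within $\epsilon$. Add the two options
$$o_j=(a_je_j,\ p_j),\qquad o_j'=\big(e_j,\ p_j+(1-a_j)\pi_j\big).$$
Assign $o_j$ to the types with $t_j\le t<\pi_j$, and $o_j'$ to those with $t\ge\pi_j$. The assigned prices lose at most $\epsilon$ in expectation.

*Step 4: Incentives.* Let $\mathcal M'$ consist of $(0,0)$ and the options from Steps 2 and 3. Every option other than the $o_j'$ comes from $\mathcal M$, possibly with reduced allocations. It therefore gives each type $x$ utility at most $u(x)$.

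A moderate type has $x_j\le\pi_j$, so it weakly prefers $o_j$ to $o_j'$. Its assigned option is therefore $\delta_n$-optimal in $\mathcal M'$.

Now consider a type $te_j$ with $t\ge t_j$. Every option of $\mathcal M'$ other than $o_j'$ gives the type $t_je_j$ no more utility than $o_j$ does. Each of these options also allocates good $j$ with probability at most $a_j$:

* Options selected from $[0,T]^k$ cost at most $kT<p_j$. A larger allocation would contradict the choice of $t_je_j$ in $\mathcal M$.
* Options selected from axis $j$ satisfy the bound because $a$ is nondecreasing.
* Options from the other axes do not allocate good $j$.

Hence $o_j$ is at least as good as all of them for every $t\ge t_j$. The option $o_j'$ is at least as good as $o_j$ when $t\ge\pi_j$, and no better when $t<\pi_j$. So the assigned option is optimal in $\mathcal M'$.

*Step 5: Returning to $X$.* Counting unassigned types as zero, the assigned prices have mean at least $1-C\epsilon$. The option assigned to $\hat X$ is $(\delta+\|X-\hat X\|_1)$-optimal for $X$, where $\delta$ is $\delta_n$ for moderate types and $0$ for tail types. By (C-1) and (C-3), this error has mean at most $C\epsilon^2$. Unassigned types pay a nonnegative amount. By Lemma 2, the deflation of $\mathcal M'$ earns at least $1-C\epsilon$ from $X$, and it has $O(\epsilon^{-k})$ options. ∎
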